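\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\cC{\mathcal{C}}

\begin{document}
\title{The Memory Cost of Detecting and Counting\\ Principal Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stream of Gaussian samples in $\R^d$ has a covariance that is either spherical or has one eigenvalue $1+\theta$ times the others. With room for a $d\times d$ matrix, $O(d)$ samples reveal which. We determine how many are needed in one pass with $S$ bits of memory, for every $S$ from nearly linear to quadratic. The threshold is $\frac{d}{2\theta^2}\ln\frac{d^2}{S}$, up to an additive $O(d\ln\ln d)$. Below it no algorithm does appreciably better than guessing, and above it a test based on Krasulina's update succeeds. Thus measuring the eigengap from $O(d)$ samples takes nearly quadratic memory. We also show that counting the principal components, or finding one of them by its index, is polynomially harder.
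\end{abstract}

\section{Introduction}

The incremental methods of Krasulina \cite{K69} and Oja \cite{O82} find the top eigenvector of a covariance matrix $A\in\R^{d\times d}$ from a stream of samples while storing a single vector. Balsubramani, Dasgupta and Freund \cite{BDF13} proved that they converge at rate $O(1/n)$. That guarantee has two costs. The learning rate must be scaled to the gap $\lambda_1-\lambda_2$ between the top eigenvalues, and the authors ask how it can be set from data. In addition, the fast rate begins only after about $\log d$ epochs, each of which doubles the squared correlation with the target.

It is natural to try to measure the gap first, or at least to check that there is one. The answer is a single bit, and producing it does not require finding the eigenvector. One might therefore hope to get it without waiting through the epochs, perhaps by storing somewhat more than one vector.

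We work out exactly what is possible. With $S$ bits of memory, any algorithm must wait for $\frac12\ln(d^2/S)$ epochs of $d/\theta^2$ samples each, to leading order, where $\theta$ is the relative gap. Krasulina's update, run on as many vectors as fit in memory, needs no more. The logarithm persists until the memory is almost large enough to hold $A$ itself.

\subsection{The problem}

Fix $\theta>0$. The samples $X_1,X_2,\ldots$ are i.i.d.\ $N(0,A)$, and the hypotheses are
\[
H_0:\ A=(1+\theta/d)\,I_d, \qquad\qquad H_1:\ A=I_d+\theta vv^T,
\]
where $v$ is drawn from the uniform distribution $\pi$ on the unit sphere. The traces are equal, so the gap cannot be read off from the total variance. Any test that works for an unknown noise level must handle this pair.

An \emph{$S$-bit algorithm} keeps a state in $\{0,1\}^S$. Its next state is an arbitrary measurable function of the current state, the new sample, the time, and a free random string. Its output is a function of the last state and the random string. Its \emph{advantage} is the probability that it outputs $H_1$ under $H_1$, minus the same probability under $H_0$. There is no limit on computation.

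\subsection{The algorithm}
\label{sec:alg}

The upper bound is attained by the following procedure, which stores $\ell$ vectors.
\begin{enumerate}
\item {\bf Initialization.} Let $V$ be any $d\times\ell$ matrix with orthonormal columns.
\item {\bf Amplification.} For each of the first $n_1=\lceil (d/\theta^2)(\frac12\ln(d/\ell)+2\ln\ln d)\rceil$ samples $x$, apply the matrix form \cite{T19} of Krasulina's update,
\[
V\leftarrow\orth\big(V+\gamma\,(I_d-VV^T)xx^TV\big),\qquad \gamma=\theta/d .
\]
\item {\bf Test.} Average $\|V^Tx\|^2-\ell$ over the next $d$ samples. Output $H_1$ if the result exceeds $(\theta/2)\sqrt{\ell/d}\,\ln d$.
\end{enumerate}
Roughly, $\|V^Tv\|^2$ grows like $(\ell/d)e^{\theta^2n/d}$, and the test has noise of order $\sqrt{\ell/d}$. The two meet when $\theta^2n/d=\frac12\ln(d/\ell)$, which is half the time that the subspace needs to capture a constant fraction of $v$.

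\subsection{How much must be known about $v$?}

One approach to a lower bound is to show that the state carries little information about $v$. Two informal examples show where this approach stops.

Suppose first that the algorithm holds a unit vector $u$ with $(u\cdot v)^2=J/d$. This amounts to about $J$ nats of information. The variance along $u$ is raised by $\theta J/d$, and $d$ further samples measure it to within $1/\sqrt d$. So $J\gg\sqrt d$ is enough for detection.

Suppose instead that it holds an $\ell$-dimensional subspace with $\|V^Tv\|^2=J/d$, where $J\gg\ell$. This is again about $J$ nats, but the same test now needs $J\gg\sqrt{\ell d}$.

An algorithm can collect nearly $S/d$ nats at once, by storing samples. An argument that tracks only the amount of information therefore says nothing once $S$ exceeds $d^{3/2}$. We have to prove that, whatever the algorithm does, its knowledge stays spread over many directions as in the second example.

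\subsection{Noise stability}

The right measure of spread is the noise stability of the posterior of $v$. For $0\le\rho\le1$, let $T_\rho$ multiply the spherical harmonics of degree $i$ by $\rho^i$. For $\rho<1$ this is the Markov operator whose kernel with respect to $\pi$ is the Poisson kernel
\[
p_\rho(v\cdot v')=\frac{1-\rho^2}{(1-2\rho\, v\cdot v'+\rho^2)^{d/2}} .
\]
The noise stability of a function $f$ on the sphere is $\langle f,T_\rho f\rangle$. All inner products and $L^q$ norms of such functions are taken under $\pi$. In both examples above, the posterior density has noise stability about $e^{a\rho^2}$ for small $\rho$, with $a\approx J^2$ in the first and $a\approx J^2/\ell$ in the second. Detection becomes possible when $a\approx d$.

We show that for every algorithm, a block of $\tau d/\theta^2$ samples multiplies $a$ by at most about $1+2\tau$, and adds at most about $S/d$ to it. The multiplicative term does not depend on the memory at all.

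\subsection{Main results}

Throughout, $C$ and $c$ are positive constants that depend only on $\theta$ and may change from line to line, and $d$ is sufficiently large in terms of $\theta$.

\begin{thm}
Let $d\le S\le d^2$, and define
\[
n_\pm=\frac{d}{2\theta^2}\left(\ln\frac{d^2}{S}\pm40\ln\ln d\right).
\]
\begin{enumerate}
\item[(a)] With $n\le n_-$ samples, every $S$-bit algorithm has advantage at most $C/\sqrt{\ln d}$.
\item[(b)] If $S\ge d\ln^4d$, the procedure of Section~\ref{sec:alg} can be run with $S$ bits and at most $n_+$ samples. It errs with probability at most $C/\ln d$ under $H_0$, and under $H_1$ for every $v$.
\end{enumerate}
\label{thm:main}
\end{thm}

For $S=d^{1+\alpha}$ with $0<\alpha<1$, the threshold is $(1-\alpha)\,d\ln d/(2\theta^2)$ to leading order. An estimate of $\lambda_1$ or of $\lambda_1-\lambda_2$ to within $\theta/3$ would decide between the hypotheses. Obtaining one from $O(d)$ samples therefore requires $S\ge d^2/\ln^{41}d$.

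With a single principal component, small memory costs a logarithmic factor in samples. With many, the cost is polynomial. For $1\le p\le d/2$, let $E$ and $E_o$ be uniformly random subspaces of dimensions $p$ and $p-1$, and write $P_E$ for the projection onto $E$. The \emph{counting problem} is to decide between
\[
H_0:\ A=I_d+\theta P_{E_o}+\frac{\theta}{d-p+1}P_{E_o^\perp},\qquad\qquad H_1:\ A=I_d+\theta P_E .
\]
For $p=1$ this is the problem above. The sample covariance matrix solves it for every $p$ with $O(d)$ samples.

\begin{thm}
If $n,S\ge d$ and $S\,(n/d)^{5/2}\le c\,p\sqrt d$, then every $S$-bit algorithm for the counting problem has advantage at most $1/2$ after $n$ samples.
\label{thm:count}
\end{thm}

For $p=\lfloor d/2\rfloor$, up to logarithmic factors, nearly linear memory forces $d^{6/5}$ samples, and nearly linear sample size forces $d^{3/2}$ bits. We do not claim that these two exponents are sharp. The same bound applies to a task whose output is one vector.

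\begin{cor}
Under the conditions of Theorem~\ref{thm:count}, no $S$-bit algorithm can find the $(p+1)$st eigenvector of every covariance matrix on $\R^{d+2}$, to squared correlation above $1/2$, with probability $4/5$. This holds even if the spectrum lies in $[1,1+\theta]$ and $\lambda_{p+1}$ is at distance at least $\theta/4$ from all other eigenvalues.
\label{cor:index}
\end{cor}

\subsection{Related work}

The rates of \cite{BDF13} have been sharpened and extended to several eigenvectors \cite{JJKNS16,AL17}, and averaging removes the need to know the gap in advance \cite{PRS26}. For spiked covariances, these analyses and that of the block power method \cite{MCJ13} call for at least order $d\ln d$ samples. The logarithm is known to be necessary for online gradient methods \cite{BGJ21}, and Dey \cite{D26} establishes a phase transition at that scale for Oja's algorithm. Those lower bounds concern particular updates. Without a memory limit, the transition for detection occurs at $n=d/\theta^2$ \cite{BBP05,OMH13}.

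Lower bounds against all memory-limited algorithms are known for sparse PCA and sparse correlations \cite{S14,DS18,GHPS26}, for tensor PCA \cite{DH24}, for PCA of adversarial streams \cite{PX24}, and for other high-dimensional problems \cite{SSV19,MS26}. We are not aware of a published one that gives the logarithm in the dense spiked model. The closest result is that of Simchowitz, El Alaoui and Recht \cite{SER18}, who use truncated likelihood ratios to show that PCA needs $\Omega(\log d)$ matrix--vector products. In their model the algorithm learns linear functions of the matrix, whereas here it may keep any function of the data.

Several ingredients of our proof come from elsewhere. Truncated posteriors are standard in memory lower bounds \cite{R17,SSV19}, as are truncated second moments in spiked models \cite{PWBM18}. Klartag and Regev \cite{KR11} combined rotation invariance with hypercontractivity on the sphere to bound communication. The auxiliary Gaussian in Lemma~\ref{lem:norm} is the decomposition of Bauerschmidt and Bodineau \cite{BB19}. Lemma~\ref{lem:share} bounds the Fisher information of a short message in the manner of Barnes, Han and \"Ozg\"ur \cite{BHO20}.

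\section{Outline of proof}

Most of the work is in Theorem~\ref{thm:main}(a). This section gives the steps in order, and the appendix supplies the remaining proofs. For the lower bounds we fix the random string, so that the algorithm is deterministic. We write $D(\cdot\|\cdot)$ for relative entropy.

\subsection{Blocks and cells}

Assume $n\le(d/\theta^2)\ln d$, and set
\[
b=\lceil d/\ln^2d\rceil,\qquad \tau=\theta^2b/d,\qquad k=S/d,\qquad \kappa=\theta/(1+\theta).
\]
Cut the stream into $N=\lceil n/b\rceil\le C\tau^{-3/2}$ blocks, padding the last with samples that are ignored. Under $H_1$, a block is a $b\times d$ matrix
\begin{equation}
\X=\mathbf Z+\sqrt\theta\,gv^T \label{eq:block}
\end{equation}
with $\mathbf Z$ and $g$ standard Gaussian. Call its law $P_v$, and let $P_\pi$ be the average of $P_v$ over $v\sim\pi$. The ratio $dP_v/dP_\pi$ is the posterior density
\[
\varphi_\X(v)\propto\exp(\kappa\|\X v\|^2/2).
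\]
We compare $H_1$ with an intermediate hypothesis $H_*$, under which the blocks are i.i.d.\ from $P_\pi$. That is, each block has its own spike. Expectation under $H_*$ is written $\E_*$.

For each block, draw an independent Haar rotation $U\in SO(d)$ and put $\Y=\X U$. Under $P_\pi$ the variables $\Y$ and $U$ are independent. Under $P_v$ the pair has relative density $\varphi_\Y(U^Tv)$, so the law of $\Y$ does not depend on $v$.

Given $\Y$ and the past, the state at the end of the block is a function of $U$. It partitions $SO(d)$ into at most $2^S$ \emph{cells}. We write $|\cC|$ for the Haar measure of a cell $\cC$.

Call a block \emph{regular} if $\|\Y\|=\|\X\|\le\sqrt d+2(1+\sqrt\theta)\sqrt b$. By (\ref{eq:block}) and Gaussian concentration, this fails with probability at most $2e^{-b/2}$. A regular block has
\[
\kappa\|\Y\|^2\le\kappa_1d,\qquad\text{where }\kappa_1=\kappa+C\sqrt\tau<1 .
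\]
We make two changes to the algorithm. On an irregular block it moves to a default state, so there is only one cell. On a regular block, all cells of measure below $e^{-2S}$ are merged into the largest cell. Since $\varphi_\Y\le e^{d/2}$ and $S\ge d$, these small cells have total probability at most $e^{-d/2}$. Under $H_1$ and $H_*$, the changes affect the output with probability at most $3Ne^{-b/2}$.

The \emph{transcript} $\Pi_j$ lists the matrices $\Y_i$ and the cells $\cC_i$ for $i\le j$. It determines the state. Its likelihood given $v$, relative to $H_*$, is
\[
f_j(v)=\varphi_1(v)\cdots\varphi_j(v),\qquad\text{where}\quad
\varphi_i(v)=\frac1{|\cC_i|}\int_{\cC_i}\varphi_{\Y_i}(U^Tv)\,dU .
\]

\subsection{Expected per-block change in information}

The amount of information cannot settle the problem, but we need it to control the noise stability at large $\rho$. We begin with a single cell.

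\begin{lem}
Let $1/\alpha=\kappa_1+\sqrt\tau$. Then $\ln\|\varphi_j\|_\alpha\le Ck/\sqrt\tau$ for every transcript.
\label{lem:norm}
\end{lem}

The algorithm chooses its cells using what it already knows. To account for this, we couple $v$ to a nearby vector that is independent of the past.

\begin{lem}
Under $H_1$, we have $\E\ln f_j(v)\le Ck\tau^{-3/2}e^{\tau j}$ for all $j\le N$.
\label{lem:info}
\end{lem}

The left side is at least the mutual information between $v$ and $\Pi_j$. At the threshold of Theorem~\ref{thm:main}, the right side is $\sqrt S$ up to logarithmic factors. So when $S$ is well below $d^2$, the gap can be detected while only $o(d)$ nats are known about the eigenvector.

We now discard the pairs $(v,\Pi_j)$ on which the algorithm has learned unusually much. Let $K_j=k\tau^{-4}e^{\tau j}$, and define
\[
\tilde f_j(v)=f_j(v)\,\mathbf 1\big[f_i(v)\le e^{K_i}\text{ for all }i\le j\big].
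\]
Under $H_1$ we have $\E[1/f_j(v)]=1$, so the negative part of $\ln f_j(v)$ has mean at most one. Markov's inequality and a union bound then give
\begin{equation}
\E_*\int\tilde f_N\,d\pi\ \ge\ 1-CN\tau^{5/2}\ \ge\ 1-C\tau. \label{eq:mass}
\end{equation}

\subsection{Per-block change in noise stability}

Our potential function is
\[
\Phi_j(\rho)=\E_*\langle\tilde f_j,T_\rho\tilde f_j\rangle,\qquad 0\le\rho\le1 .
\]
Two facts control its growth. The first says that the information in one cell is always spread out. The exponent is quadratic in $\rho$, whereas a general density carrying $k$ nats could have exponent $k\rho$.

\begin{lem}
For every transcript and all $0\le\rho\le c$, we have $\langle\varphi_j,T_\rho\varphi_j\rangle\le\exp(Ck\rho^2)$.
\label{lem:cell}
\end{lem}

The second does not involve the algorithm. A noisy observation of $v$ that gives two posterior samples an inner product of about $s$ will, together with an entire block, give them about $(1+\tau)s$.

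\begin{lem}
Let $0\le s\le\tau^3$. Draw $v\sim\pi$. Given $v$, independently draw $\X\sim P_v$ and a unit vector $y$ with density $p_{\sqrt s}(v\cdot y)$. There is a random variable $R\in[0,1]$ such that, for every $f\in L^2(\pi)$,
\[
\E\big[\,\E[f(v)\mid\X,y]^2\,\big]\le\E\langle f,T_Rf\rangle ,
\]
and for every $0\le a\le\tau^4d$,
\[
\E e^{aR^2}\le\exp\big((1+2\tau+C\tau^{3/2})\,as^2+C\tau^{5/2}\big).
\]
\label{lem:overlap}
\end{lem}

Hypercontractivity lets us apply the first fact to the new cell and the second to the old transcript, although the cell is chosen adaptively.

\begin{thm}
Suppose that $\Phi_{j-1}(\rho)\le\exp(\beta+a\rho^2)$ for all $\rho\in[0,1]$, where $0\le a\le\tau^4d$. Then for all $\rho\le\tau^4$,
\[
\Phi_j(\rho)\le\exp\big(\beta+C\tau^{5/2}+a'\rho^2\big),\qquad a'=(1+2\tau+C\tau^{3/2})\,a+Ck\tau^{-3}.
\]
\label{thm:step}
\end{thm}

For $\rho\ge\tau^4$ we use the truncation, which gives
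\[
\Phi_j(\rho)\le\E_*\|\tilde f_j\|_2^2\le e^{K_j}\le\exp(\tau^{-8}K_j\rho^2).
\]
Put $a_j=k\tau^{-12}(1+2\tau+C_o\tau^{3/2})^j$ for a large enough constant $C_o$. This sequence dominates the recurrence of Theorem~\ref{thm:step}, and $a_j\ge\tau^{-8}K_j$. If $n\le n_-$, then
\[
a_N\le Ck\tau^{-12}e^{2\theta^2n/d}\le C\tau^{-12}d/\ln^{40}d\le\tau^4d .
\]
Since $\Phi_0\equiv1$, induction yields
\begin{equation}
\Phi_j(\rho)\le\exp\big(Cj\tau^{5/2}+a_j\rho^2\big)\qquad\text{for all }j\le N\text{ and }\rho\in[0,1]. \label{eq:inv}
\end{equation}

\subsection{The final step}

The likelihood ratio of $\Pi_N$ between $H_1$ and $H_*$ is $Z=\int f_N\,d\pi$. Let $\tilde Z=\int\tilde f_N\,d\pi\le Z$. By (\ref{eq:inv}), $\E_*\tilde Z^2=\Phi_N(0)\le1+C\tau$. Together with (\ref{eq:mass}), this gives
\[
\E_*|Z-1|\le\E_*(Z-\tilde Z)+\sqrt{\E_*(\tilde Z-1)^2}\le C\sqrt\tau .
\]
So the algorithm cannot tell $H_1$ from $H_*$.

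It remains to compare $H_*$ with $H_0$, and for this no memory limit is needed. Let $P_0$ be the law of a block under $H_0$. For a distribution $\mu$ on the sphere, let $\tilde P_\mu$ be the law of (\ref{eq:block}) when $v\sim\mu$ and $g$ is conditioned on $\|g\|^2\le4b$. The event excluded has probability at most $e^{-b/2}$. We state the next lemma for general $\mu$ and $b$, since it is also used for counting.

\begin{lem}
Let $\sqrt d\le b\le cd$ and $\tau=\theta^2b/d$. If $d\mu/d\pi\le e^K$ with $1\le K\le\sqrt d$, then
\[
D(\tilde P_\mu\|P_0)\le C\,(\tau^2+\tau K^2/d).
\]
\label{lem:null}
\end{lem}

Take $\mu=\pi$. By Pinsker's inequality, the laws of the whole stream under $H_*$ and $H_0$ are within total variation $Ne^{-b/2}+C\sqrt{N\tau^2}\le C/\sqrt{\ln d}$. This completes the proof of Theorem~\ref{thm:main}(a).

\subsection{The upper bound}

Part (b) follows from a recurrence for the reciprocal of the squared correlation. It holds from every starting subspace.

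\begin{lem}
Let $1\le\ell\le cd$ and $u=\|V^Tv\|^2+\ell/(2d)$. Under $H_1$, the value $u'$ after one update satisfies
\[
\E\Big[\frac1{u'}\,\Big|\,V,v\Big]\le\Big(1-\frac{\theta^2}{d}+\frac{C}{\ell d}\Big)\frac1u+\frac Cd .
\]
\label{lem:drift}
\end{lem}

\subsection{Many components}

In the counting problem, write $E=E_o\oplus\R v$. An observer who knows $E_o$ faces the one-spike problem inside $E_o^\perp$. The algorithm does not know $E_o$, so it must share its memory equally among all directions of $E$. Its information about $v$ then grows only linearly with time.

\begin{lem}
Cut the stream into $N$ blocks of at most $d$ samples, and let $\Pi_N$ list the states at the ends of the blocks. Under $H_1$, the conditional mutual information satisfies $I(v;\Pi_N\mid E_o)\le CNS/p$.
\label{lem:share}
\end{lem}

Theorem~\ref{thm:count} follows by applying Lemma~\ref{lem:null} to the observer's posterior before each block.

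\section{Open problems}

Our lower bound is for one pass. Lemma~\ref{lem:overlap} needs a block that the algorithm has not yet seen. Does estimating $\lambda_1$ from $O(d)$ samples with $d^{2-\epsilon}$ bits require $\Omega(\log d)$ passes?

For counting, we expect that the true tradeoff is $Sn\approx pd^2$ up to logarithmic factors, in the range $d\le S\le pd$. This is the cost suggested by randomized trace estimation. Our proof loses a factor of $\sqrt d$ in memory because it tracks only the amount of information. Can noise stability be made to reflect the symmetry among the $p$ components?

Finally, the constant $1/(2\theta^2)$ relies on Gaussian data with a flat spectrum below the spike. We do not know the threshold for a general spectrum, or whether Krasulina's update still attains it.

\appendix

\section{Standard tools}

\paragraph{(T1) Curvature.}
Say that a distribution $\nu$ with density proportional to $e^W$ on a manifold has curvature $\omega>0$ if $\mathrm{Ric}-\nabla^2W\succeq\omega$. Then for all smooth $F$ and all distributions $\nu'$,
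\[
\Var_\nu F\le\frac{\E_\nu\|\nabla F\|^2}{\omega},\qquad
\frac\omega2\,\mathcal W_2(\nu',\nu)^2\le D(\nu'\|\nu)\le\frac1{2\omega}\,\E_{\nu'}\Big\|\nabla\ln\frac{d\nu'}{d\nu}\Big\|^2 ,
\]
where $\mathcal W_2$ is the quadratic transport distance. Also, 1-Lipschitz functions are sub-Gaussian with variance proxy $1/\omega$ \cite{BGL14}. The Ricci curvature is $0$ on $\R^d$, and $d-2$ on the sphere or a product of two spheres. It is $(d-2)/4$ on $SO(d)$ with the Frobenius metric \cite{M19}.

If $0\preceq B\preceq\kappa_1dI$, the spherical Hessian of $v^TBv/2$ is at most $\kappa_1d$. So the posterior for a regular block has curvature $cd$. This survives multiplication by a Poisson kernel with $\rho\le c$, because $\psi_\rho=\ln p_\rho$ satisfies
\begin{equation}
\psi_\rho'(r)=\rho d\,(1+O(\rho)),\qquad|\psi_\rho''(r)|\le C\rho^2d\qquad(|r|\le1). \label{eq:psi}
\end{equation}

\paragraph{(T2) Hypercontractivity.}
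Beckner \cite{B92} proved that $\|T_\rho f\|_{q'}\le\|f\|_q$ whenever $1<q\le q'<\infty$ and $\rho^2\le(q-1)/(q'-1)$.

\paragraph{(T3) Spherical harmonics.}
Let $f^{(i)}$ be the degree-$i$ part of $f$. The Legendre polynomial of degree $i$ in dimension $d$ is $L_i(r)=\E(r+\sqrt{-1}\sqrt{1-r^2}\,\xi)^i$, where $\xi$ is a coordinate of a uniform unit vector in $\R^{d-1}$. If a pair of unit vectors $(v,v')$ has a rotation-invariant law, then
\[
\E f(v)f(v')=\sum_i\|f^{(i)}\|_2^2\ \E L_i(v\cdot v').
\]
If instead $v,v'$ are independent with density $f$, then $d\,\E(v\cdot v')^2-1=2\|f^{(2)}\|_2^2/(d+2)$. These follow from the Funk--Hecke and addition formulas \cite{AH12}.

\paragraph{(T4) Linear tilts.}
Let $\Lambda(h)=\ln\int e^{h\cdot v}d\pi$, and let $\pi_h$ have density $e^{h\cdot v-\Lambda(h)}$. Then $\nabla^2\Lambda\preceq I/d$. Indeed, the product formula for Bessel functions gives $\Lambda(h)=\sum_i\ln(1+\|h\|^2/z_i^2)$ with $z_i$ real and $\sum_iz_i^{-2}=1/(2d)$, and the $i$th term has Hessian at most $2/z_i^2$.

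\section{Expected per-block change in information}

\subsection{Proof of Lemma~\ref{lem:norm}}

We start with the cost of moving a tilt.

\begin{lem}
For any distribution $\nu$ on the sphere and any $h,h'\in\R^d$,
\[
\sqrt{D(\nu\|\pi_{h'})}\le\sqrt{D(\nu\|\pi_h)}+\|h-h'\|/\sqrt{2d}.
\]
\label{lem:shift}
\end{lem}
\begin{proof}
Let $m$ be the mean of $\nu$. The difference $D(\nu\|\pi_{h'})-D(\nu\|\pi_h)$ equals
\[
(h-h')\cdot(m-\nabla\Lambda(h))+\big[\Lambda(h')-\Lambda(h)-\nabla\Lambda(h)\cdot(h'-h)\big].
\]
By (T4), the bracket is at most $\|h-h'\|^2/(2d)$. Also by (T4), unit linear functions are sub-Gaussian under $\pi_h$ with proxy $1/d$. Hence $\|m-\nabla\Lambda(h)\|^2\le2D(\nu\|\pi_h)/d$. Now complete the square.
\end{proof}

If the block is irregular, then $\varphi_j\equiv1$. Otherwise fix $\Y$ and $\cC$, and write $\varphi=\varphi_j$ and $B=\kappa\Y^T\Y$.

Define a joint law $P$ as follows. Draw $w$ with density $\varphi_\Y$, and independently draw $U$ uniformly from $\cC$. Set $v=Uw$ and $\zeta=B^{1/2}w+N(0,I_d)$. Then $v$ has density $\varphi$. Given $(U,\zeta)$, its law is $\pi_h$ with $h=UB^{1/2}\zeta$. The vector $\zeta$ is independent of $U$, and its density is proportional to $\exp(-\|\zeta\|^2/2+\Lambda(B^{1/2}\zeta))$. This density is even, and has curvature $1-\kappa_1$ by (T4). In particular, $\E\zeta\zeta^T\preceq I/(1-\kappa_1)$.

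Let $\nu$ have density proportional to $\varphi^\alpha$. Let $Q$ be the law under which $v\sim\nu$ and $(U,\zeta)$ has the same conditional law given $v$ as under $P$. The chain rule, in the order $U,\zeta,v$, gives
\[
D(\nu\|\pi)-\E_\nu\ln\varphi=D(Q\|P)=D_U+D_\zeta+D_v ,
\]
where $D_U=D(Q_U\|P_U)$, $D_\zeta=\E_QD(Q_{\zeta|U}\|P_\zeta)$ and $D_v=\E_QD(Q_{v|U,\zeta}\|\pi_h)$.

Draw $(U,\zeta)$ from $Q$. Given $U$, couple $\zeta$ optimally to $\zeta'\sim P_\zeta$. Then $\zeta'$ is independent of $U$. Next couple $U$ optimally to a Haar rotation $U'$, conditionally independently of the rest. Then $\zeta'$ is independent of $(U,U')$. By (T1) and $|\cC|\ge e^{-2S}$,
\[
\E\|\zeta-\zeta'\|^2\le\frac{2D_\zeta}{1-\kappa_1},\qquad\E\|U-U'\|_F^2\le\frac{C(S+D_U)}d .
\]
The vector $h'=U'B^{1/2}\zeta'$ has a rotation-invariant law, so $\E\pi_{h'}=\pi$. By convexity, $D(\nu\|\pi)\le\E D(Q_{v|U,\zeta}\|\pi_{h'})$. Now write
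\[
h-h'=UB^{1/2}(\zeta-\zeta')+(U-U')B^{1/2}\zeta' .
\]
Lemma~\ref{lem:shift}, Minkowski's inequality and Cauchy--Schwarz give
\begin{align*}
\sqrt{D(\nu\|\pi)}
&\le\sqrt{D_v}+\sqrt{\frac{\kappa_1D_\zeta}{1-\kappa_1}}+\sqrt{\frac{CD_U}d}+C\sqrt k\\
&\le\sqrt{\Big(\frac1{1-\kappa_1}+\frac Cd\Big)D(Q\|P)}+C\sqrt k .
\end{align*}
Square this, using $(x+x')^2\le(1+\epsilon)x^2+(1+1/\epsilon)x'^2$ with $\epsilon=\sqrt\tau/2$. We get
\[
(1-1/\alpha)\,D(\nu\|\pi)\le D(\nu\|\pi)-\E_\nu\ln\varphi+Ck/\sqrt\tau .
\]
For our choice of $\nu$, the quantity $\E_\nu\ln\varphi-D(\nu\|\pi)/\alpha$ is exactly $\ln\|\varphi\|_\alpha$.

\subsection{Proof of Lemma~\ref{lem:info}}

Let $J_j=\E\ln f_j(v)$. This is $I(v;\Pi_j)$ plus the relative entropy of $\Pi_j$ between $H_1$ and $H_*$, so $J_j\ge I(v;\Pi_j)$.

Given $\Pi_{j-1}$, couple $v$ optimally to $v'\sim\pi$. Then $v'$ is independent of $\Pi_{j-1}$, and $\E\|v-v'\|^2\le2J_{j-1}/(d-2)$ by (T1). For Gaussian blocks,
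\[
\Delta:=D(P_v\|P_{v'})=\tfrac12b\theta^2(1-\kappa)\big(1-(v\cdot v')^2\big)\le\tfrac12\tau d(1-\kappa)\|v-v'\|^2 .
\]

Condition on $(v,v',\Pi_{j-1})$. By data processing, $\E_{P_v}\ln(\varphi_j(v)/\varphi_j(v'))\le\Delta$. By the variational formula for relative entropy,
\[
(\alpha-1)\,\E_{P_v}\ln\varphi_j(v')\le\Delta+\ln\E_{P_{v'}}\varphi_j(v')^{\alpha-1}=\Delta+\ln\E_{P_\pi}\varphi_j(v')^\alpha .
\]
Since $v'$ is uniform given the past, Jensen's inequality and Lemma~\ref{lem:norm} bound the mean of the last term by $Ck/\sqrt\tau$. Therefore
\[
J_j-J_{j-1}\le\frac\alpha{\alpha-1}\,\E\Delta+\frac{Ck}{\sqrt\tau}\le(\tau+C\tau^{3/2})J_{j-1}+\frac{Ck}{\sqrt\tau},
\]
where we used $\alpha/(\alpha-1)\le(1+C\sqrt\tau)/(1-\kappa)$. Solving from $J_0=0$, and recalling that $N\tau^{3/2}\le C$, gives the lemma.

\section{Per-block change in noise stability}

\subsection{Proof of Lemma~\ref{lem:cell}}

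Again we may assume that the block is regular. For $w,w'$ independent with density $\varphi_\Y$, define
\[
H(U,U')=\ln\E\,p_\rho(Uw\cdot U'w').
\]
Then $\langle\varphi_j,T_\rho\varphi_j\rangle$ is the average of $e^H$ over $\cC\times\cC$. We have $|H|\le d$, and $\int e^H\,dU=1$ for every $U'$.

For skew-symmetric $\Omega,\Omega'$ of unit Frobenius norm, let $\partial$ and $\partial'$ denote the derivatives along $e^{t\Omega}U$ and $e^{t\Omega'}U'$ at $t=0$.

\begin{lem}
$|\partial\partial'H|\le C\rho^2$.
\label{lem:hess}
\end{lem}
\begin{proof}
Let $(v,v')$ have density proportional to $\varphi_\Y(U^Tv)\varphi_\Y(U'^Tv')p_\rho(r)$, where $r=v\cdot v'$. With $\psi=\psi_\rho$,
\begin{align*}
\partial\partial'H={}&\Cov\big(\psi'(r)\,\Omega v\cdot v',\ \psi'(r)\,v\cdot\Omega'v'\big)\\
&+\E\big[\psi''(r)(\Omega v\cdot v')(v\cdot\Omega'v')\big]+\E\big[\psi'(r)\,\Omega v\cdot\Omega'v'\big].
\end{align*}
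The joint law has curvature $cd$, as does the law of $v$ given $v'$. The joint law is invariant under $(v,v')\mapsto(-v,-v')$, so both vectors have mean zero. By (T1), $\E vv^T$ and $\E v'v'^T$ are at most $(C/d)I$. Hence each of $\Omega v,\Omega v',\Omega'v,\Omega'v'$ has mean squared norm at most $C/d$.

By (\ref{eq:psi}), the gradient of $\psi'(r)\,\Omega v\cdot v'$ has norm at most $C\rho d(\|\Omega v\|+\|\Omega v'\|)$. So its variance is at most $C\rho^2$. The other factor is similar, and this bounds the first term. The second term is at most $C\rho^2d\ \E\|\Omega v\|\|\Omega'v'\|\le C\rho^2$ in absolute value.

In the third term, replacing $\psi'(r)$ by $\psi'(0)$ costs $C\rho^2$ for the same reason. The matrix $\Omega^T\Omega'$ has nuclear norm at most one, so what remains is at most $C\rho d\,\|\E v'v^T\|$.

To bound this operator norm, fix unit vectors $e,e'$ and let $F(v')=\E[e\cdot v\mid v']$. The derivative of $F$ in a unit tangent direction $\eta$ is $\Cov(e\cdot v,\ \psi'(r)\,\eta\cdot v\mid v')$, which has size at most $C\rho$ by (T1). Using (T1) once more,
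\[
|\E(e\cdot v)(e'\cdot v')|=|\Cov(F(v'),\,e'\cdot v')|\le C\rho/d .
\]
So the third term is also at most $C\rho^2$.
\end{proof}

By (T1), a distribution on $SO(d)$ with density at most $e^{4S}$ is within transport distance $C\sqrt k$ of Haar measure. We use this twice.

Let $h(U)$ be the logarithm of the average of $e^{H(U,U')}$ over $U'\in\cC$. Then $\partial h$ is the mean of $\partial H(U,\cdot)$ under the density proportional to $\mathbf 1_\cC\, e^{H(U,\cdot)}$, which is at most $e^{2S+2d}\le e^{4S}$. The function $\partial H(U,\cdot)$ is $C\rho^2$-Lipschitz by Lemma~\ref{lem:hess}. Its Haar mean is zero, because $\int H\,dU'$ does not depend on $U$. Hence $h$ is $C\rho^2\sqrt k$-Lipschitz.

Next, $\int e^h\,dU=1$, so $\int h\,dU\le0$. Let $Q$ have density proportional to $\mathbf 1_\cC\, e^h$, which is again at most $e^{4S}$. Then
\[
\ln\langle\varphi_j,T_\rho\varphi_j\rangle=\ln\Big(\frac1{|\cC|}\int_\cC e^h\,dU\Big)\le\E_Qh\le\int h\,dU+C\rho^2\sqrt k\cdot C\sqrt k\le Ck\rho^2 .
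\]

\subsection{Proof of Lemma~\ref{lem:overlap}}

Let $v'$ be an independent draw from the posterior of $v$ given $(\X,y)$. Then $\E[\E[f(v)\mid\X,y]^2]=\E f(v)f(v')$, and the law of $(v,v')$ is rotation-invariant. By (T3), the first claim holds with
\[
R^2=\min\{1,\ (v\cdot v')^2+\xi^2\},
\]
where $\xi$ is independent of everything else.

For the second claim we locate the posterior mean. Put $B=\kappa\X^T\X$ and $\psi=\psi_{\sqrt s}$, and write $\bar F$ for the posterior expectation of $F(v)$. The posterior has log-density $W(v)=v^TBv/2+\psi(y\cdot v)$ up to a constant. It has curvature $cd$ when the block is regular.

Call $(\X,y)$ \emph{good} if the block is regular and
\[
\|\X y\|^2\le b+C\tau^{3/2}d,\qquad\overline{v^TBv}\ge\theta b-2\tau^{3/2}d .
\]
This fails with probability at most $Ce^{-c\tau^3d}$, for the following reasons.
\begin{itemize}
\item Given $v$, the density of $y$ is at most $e^{2\tau^{3/2}d}$. So $(y\cdot v)^2\le\sqrt\tau$ except with probability $e^{-c\sqrt\tau d}$. Given $(v,y)$, the variable $\|\X y\|^2$ is $1+\theta(y\cdot v)^2$ times a $\chi^2_b$ variable.
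\item For the true $v$, the variable $v^TBv$ is $\theta$ times a $\chi^2_b$ variable. The true $v$ is itself a posterior sample, and $v^TBv$ is $2d$-Lipschitz on a regular block. By (T1), it exceeds $\overline{v^TBv}$ by $\tau^{3/2}d$ with probability at most $e^{-c\tau^3d}$.
\end{itemize}

Fix a good pair, and let $m=\bar v$. Integration by parts on the sphere gives $(d-1)m=\overline{\nabla W-(v\cdot\nabla W)v}$, where $\nabla W=Bv+\psi'(y\cdot v)y$ is the Euclidean gradient. Let $F=v\cdot\nabla W$ and $z=d-1+\bar F$. Then
\[
(zI-B)\,m=\overline{\psi'}\,y-\Cov(F,v).
\]
Since $F$ is $Cd$-Lipschitz, (T1) gives $\|\Cov(F,v)\|\le C$. By (\ref{eq:psi}) and $\sqrt s\le\tau^{3/2}$,
\[
0\le\overline{\psi'}\le\sqrt s\,d\,(1+C\tau^{3/2}),\qquad z\ge d+\theta b-C\tau^{3/2}d\ge d .
\]
The eigenvalues of $B$ lie in $[0,\kappa_1d]$. On that interval, the convex function $(1-x/d)^{-2}$ lies below its chord. Therefore
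\begin{align*}
d^2\|(zI-B)^{-1}y\|^2
&\le\frac{d^2}{z^2}\Big(1+\big((1-\kappa_1)^{-2}-1\big)\frac{y^TBy}{\kappa_1d}\Big)\\
&\le1-\frac{2\theta b}d+\big((1+\theta)^2-1\big)\frac bd+C\tau^{3/2}
\ =\ 1+\tau+C\tau^{3/2}.
\end{align*}
It follows that $\|m\|^2\le(1+\tau+C\tau^{3/2})s+C/d$.

Given the good pair, $v\cdot v'$ has mean $\|m\|^2$. Its deviation $\delta=v\cdot v'-\|m\|^2$ is sub-Gaussian with proxy $C/d$, and so is $\xi$. Expanding the square,
\[
R^2\le(1+2\tau+C\tau^{3/2})s^2+C\tau^{-3/2}(\delta^2+\xi^2+d^{-2}).
\]
For $a\le\tau^4d$, the second term contributes a factor of at most $\exp(Ca\tau^{-3/2}/d)\le\exp(C\tau^{5/2})$ to $\E e^{aR^2}$. Pairs that are not good add at most $Ce^{a-c\tau^3d}\le\tau^{5/2}$.

\subsection{Proof of Theorem~\ref{thm:step}}

Let $\lambda=\tau^{-3/2}$, define $q$ by $2/q=1+1/\lambda$, and put $s=\rho/(q-1)$. Then $s\le(1+3\tau^{3/2})\rho\le\tau^3$, and $\lambda s\le c$.

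Fix $\Pi_{j-1}$ and write $f=\tilde f_{j-1}$. We have $0\le\tilde f_j\le f\varphi_j$, and $T_\rho$ has a positive kernel. So (T2) gives
\begin{equation}
\langle\tilde f_j,T_\rho\tilde f_j\rangle\le\|T_{\sqrt\rho}(f\varphi_j)\|_2^2\le\|T_{\sqrt s}(f\varphi_j)\|_q^2 . \label{eq:hyp}
\end{equation}

Consider the experiment of Lemma~\ref{lem:overlap}, in which $v$ is uniform, and attach $(\Y,U)$ to its block as before. Let $G=\E[f(v)\mid\X,y]$, which also equals $\E[f(v)\mid\Y,U,y]$. Here $\Y$ is independent of $(v,y)$. For a cell $\cC$ with likelihood $\varphi_j$, we have $\Pr(U\in\cC\mid v,y,\Y)=|\cC|\varphi_j(v)$. Hence
\[
T_{\sqrt s}(f\varphi_j)(y)=\frac{\E[G\,\mathbf 1_\cC(U)\mid y,\Y]}{|\cC|},\qquad
T_{\sqrt s}\varphi_j(y)=\frac{\E[\mathbf 1_\cC(U)\mid y,\Y]}{|\cC|}.
\]
By Cauchy--Schwarz,
\[
\big(T_{\sqrt s}(f\varphi_j)(y)\big)^2\le T_{\sqrt s}\varphi_j(y)\cdot\frac{\E[G^2\mathbf 1_\cC(U)\mid y,\Y]}{|\cC|}.
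\]
Now apply H\"older's inequality in $y$, with $2/q=1/\lambda+1$:
\[
\|T_{\sqrt s}(f\varphi_j)\|_q^2\le\|T_{\sqrt s}\varphi_j\|_\lambda\cdot\frac{\E[G^2\mathbf 1_\cC(U)\mid\Y]}{|\cC|}.
\]
By (T2) and Lemma~\ref{lem:cell}, the first factor is at most $\|T_{\sqrt{\lambda s}}\,\varphi_j\|_2\le\exp(Ck\lambda^2s^2)$, for every cell. Under $H_*$ the cell $\cC$ is chosen with probability $|\cC|$. So the second factor averages to $\E G^2$, whatever partition the algorithm uses.

By Lemma~\ref{lem:overlap}, $\E G^2\le\E\langle f,T_Rf\rangle$, and the law of $R$ does not depend on $f$. Averaging (\ref{eq:hyp}) over $\Pi_{j-1}$ therefore gives
\[
\Phi_j(\rho)\le e^{Ck\lambda^2s^2}\,\E\Phi_{j-1}(R)\le e^{Ck\tau^{-3}\rho^2+\beta}\,\E e^{aR^2}.
\]
The second part of Lemma~\ref{lem:overlap} finishes the proof.

\section{The final step}

\subsection{Proof of Lemma~\ref{lem:null}}

Let $f=d\mu/d\pi$, let $v,v'$ be independent draws from $\mu$, and put $r=v\cdot v'$. By (T2),
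\[
\E p_\rho(r)=\langle f,T_\rho f\rangle\le\|f\|_{1+\rho}^2\le e^{2K\rho}.
\]
Taking $\rho=1/(2K)$ shows that $\|f^{(2)}\|_2^2\le CK^2$. So (T3) gives
\begin{equation}
d\,\E r^2-1\le CK^2/d. \label{eq:second}
\end{equation}
Also, $p_\rho(r)\ge(1-\rho^2)\exp(d\rho r-d\rho^2/2)$. Every moment $\E r^i=\|\E v^{\otimes i}\|^2$ is nonnegative, so $\E e^{-d\rho r}\le\E e^{d\rho r}$. Markov's inequality with $\rho=t/2$, together with $K\le\sqrt d$, yields
\begin{equation}
\Pr(|r|\ge t)\le Ce^{-dt^2/4}. \label{eq:tail}
\end{equation}

Write $\tilde P_v$ for $\tilde P_\mu$ with $\mu$ a point mass. Bounding relative entropy by $\chi^2$ divergence,
\[
D(\tilde P_\mu\|P_0)\le\E\,\Gamma(v,v')-1,\qquad\Gamma(v,v')=\int\frac{d\tilde P_v}{dP_0}\frac{d\tilde P_{v'}}{dP_0}\,dP_0 .
\]
Conditionally on the two vectors $g,g'$ in (\ref{eq:block}), this is a Gaussian integral of size at most $(1+\theta/d)^{bd/2}e^{\theta\|g\|\|g'\|}\le e^{Cb}$. By (\ref{eq:tail}) and $b\le cd$, the pairs with $|r|>1/(2+2\theta)$ contribute at most $e^{-cd}$.

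For the other pairs we drop the conditioning on $g$ and $g'$, at the cost of a factor $(1-e^{-b/2})^{-2}$. Write $I+\theta vv^T=(1+\theta/d)(I+M_v)$, where $M_v=\theta_1(vv^T-I/d)$ and $\theta_1=\theta/(1+\theta/d)$. The integral converges because $\theta|r|<1$, and it equals $\det(I-M_vM_{v'})^{-b/2}$. Splitting off the plane of $v$ and $v'$,
\[
\det(I-M_vM_{v'})=\Big(1-\frac{\theta_1^2}{d^2}\Big)^{d-2}\Big(1-\theta_1^2\Big(r^2-\frac2d\Big)+O(d^{-2})\Big).
\]
So the integral is at most $e^{\Xi}$, where
\[
\Xi=\tfrac12b\theta_1^2(r^2-1/d)+Cb(r^4+d^{-2}).
\]
By (\ref{eq:second}) and (\ref{eq:tail}), $\E\Xi\le C\tau K^2/d$. Since $|\Xi|\le C\tau(1+dr^2)$, (\ref{eq:tail}) also gives $\E\,\Xi^2e^{|\Xi|}\le C\tau^2$. The lemma follows from $e^\Xi\le1+\Xi+\Xi^2e^{|\Xi|}$. The exponentially small terms are below $\tau^2$ because $b\ge\sqrt d$.

\section{The upper bound}

\subsection{Proof of Lemma~\ref{lem:drift}}

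Write the sample as $x=x^\parallel+x^\perp$, with $x^\parallel=VV^Tx$. The update fixes the vectors of the subspace that are orthogonal to $x^\parallel$, and sends $x^\parallel$ to $x^\parallel+\gamma\|x^\parallel\|^2x^\perp$. Put $\alpha=v\cdot x^\parallel$, $\beta=v\cdot x^\perp$ and $\eta=\gamma^2\|x^\parallel\|^2\|x^\perp\|^2$. Then $G=\|V^Tv\|^2$ changes by exactly
\[
\Delta=\frac{2\gamma\alpha\beta+\gamma^2\|x^\parallel\|^2\beta^2-\gamma^2\|x^\perp\|^2\alpha^2}{1+\eta}.
\]

Choose an orthonormal basis adapted to the subspace, with $e_1$ inside it, $e_2$ orthogonal to it, and $v=\sqrt G\,e_1+\sqrt{1-G}\,e_2$. The coordinates $x_1,x_2$ have variances $1+\theta G$ and $1+\theta(1-G)$, and covariance $\theta\sqrt{G(1-G)}$. The others are independent standard normals.

The absolute values of the coordinates determine $\eta$, and given them, $x_1x_2$ has nonnegative mean. Since $1-\eta\le1/(1+\eta)\le1$,
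\[
\E\Delta\ge2\gamma\,\E[\alpha\beta(1-\eta)]+\gamma^2\,\E[\|x^\parallel\|^2\beta^2(1-\eta)]-\gamma^2\,\E[\|x^\perp\|^2\alpha^2].
\]
These are Gaussian moments. The first is at least $\theta G(1-G)-CG\ell/d$, the second is at least $(1-G)\ell/2$, and the third is at most $G(1+\theta G)(d+C)$. With $\gamma=\theta/d$ we obtain
\[
\E\Delta\ge\frac{\theta^2}d(u-Cu^2),\qquad\E\Delta^2\le C(\gamma^2G+\gamma^4\ell^2+\gamma^4d^2G^2)\le\frac{Cu}{d^2}.
\]
Substitute these into $1/u'=1/u-\Delta/u^2+\Delta^2/(u^2u')$, and use $u'\ge\ell/(2d)$.

\subsection{Proof of Theorem~\ref{thm:main}(b)}

Take $\ell=\lfloor\min\{S/(d\ln^2d),\ d/\ln^4d\}\rfloor$. Then $\ell\ge\ln^2d-1$ and $d/\ell\le2(d^2/S)\ln^4d$, so $n_1+d\le n_+$.

Between samples, store $V$ rounded to multiples of $d^{-10}$, and orthonormalize it before use. This changes $1/u$ by at most $Cd^{-7}$ per step, which the term $C/d$ of Lemma~\ref{lem:drift} absorbs. Store the running sum of the $\|V^Tx\|^2$ to precision $1/d$, capped at $d^3$. The total is $O(d\ell\ln d)$ bits, which is at most $S$.

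Iterating Lemma~\ref{lem:drift} from $1/u\le2d/\ell$, we find that after $n_1$ steps
\[
\E[1/u]\le C\big((d/\ell)e^{-\theta^2n_1/d}+1\big)\le C\sqrt{d/\ell}\,/\ln^2d .
\]
By Markov's inequality, $G\ge\sqrt{\ell/d}\,\ln d$ except with probability $C/\ln d$. Given $V$, the test statistic has mean $\theta G$ under $H_1$ and $\theta\ell/d$ under $H_0$. Its variance is at most $C\ell/d$ under both. Chebyshev's inequality completes the proof.

\section{Many components}

Let $d'=d-p+1\ge d/2$. Given $E_o$, the vector $v$ is uniform on the unit sphere of $E_o^\perp\cong\R^{d'}$. In this section $\Pi_j$ lists the states of the original algorithm at the ends of the first $j$ blocks.

\subsection{Proof of Lemma~\ref{lem:share}}

Write $P=P_E$ and $P^\perp=I-P$. A block has log-likelihood $\kappa\|\X P\|_F^2/2$, up to terms that do not depend on $E$. So the spherical gradient of $v\mapsto\ln\Pr(\Pi_N\mid E_o\oplus\R v)$ is $\Gamma v$, where
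\[
\Gamma=\sum_j\Gamma_j,\qquad\Gamma_j=\kappa\,\E[P^\perp\X_j^T\X_jP\mid E,\Pi_j].
\]
Given $(E,\Pi_N)$, the vector $v$ is uniform on the unit sphere of $E$. By (T1),
\[
I(v;\Pi_N\mid E_o)\le\frac{\E\|\Gamma v\|^2}{2(d'-2)}=\frac{\E\|\Gamma\|_F^2}{2(d'-2)\,p}.
\]
The $\Gamma_j$ are martingale differences, so it suffices to show that $\E\|\Gamma_j\|_F^2\le CdS$.

Condition on $E$, $\Pi_{j-1}$ and $\X_jP$. Then $\X_jP^\perp$ is a standard Gaussian matrix with rows in $E^\perp$, and the new state is an $S$-bit function of it. By (T1), its conditional mean given that state has expected squared norm at most $2S$. By Jensen's inequality, $\E\|\Gamma_j\|_F^2\le2S\,\E\|\X_jP\|^2\le CdS$.

\subsection{Proof of Theorem~\ref{thm:count}}

The hypothesis implies that $n\le d^{6/5}$. Let $\epsilon$ be a small constant, and use blocks of $b=\lceil\epsilon d^2/n\rceil\ge\sqrt d$ samples. Their number is $N\le2n^2/(\epsilon d^2)$. Write $c_o$ for the constant in the statement, and put $K=30\,(I(v;\Pi_N\mid E_o)+1)$. By Lemma~\ref{lem:share} and $S\ge p$,
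\[
K\le CNS/p\le C(c_o/\epsilon)\,d/\sqrt n .
\]

Work under $H_1$, and let $f_j$ now denote the posterior density of $v$ given $(E_o,\Pi_j)$. The part of block $j$ lying in $E_o^\perp$ has the form (\ref{eq:block}), with a vector $g_j$. Define the nested events
\[
\Omega_j=\big\{f_i(v)\le e^K\text{ for all }i<j,\ \text{ and }\ \|g_i\|^2\le4b\text{ for all }i\le j\big\}.
\]
The sequence $\ln f_j(v)$ is a submartingale. Its last term has mean $I(v;\Pi_N\mid E_o)$, and its negative part has mean at most one. By Doob's inequality, $\Pr(\Omega_N^c)\le1/30+Ne^{-b/2}\le1/20$.

Say that the run is \emph{alive} at block $j$ if $\Omega_j$ holds and $\Pr(\Omega_i\mid E_o,\Pi_{i-1})\ge1/2$ for all $i\le j$. Apply Doob's inequality to the martingale $\Pr(\Omega_N^c\mid E_o,\Pi_j)$. It shows that the run is alive throughout with probability at least $17/20$.

Consider a hybrid stream that uses the true blocks while the run is alive, and afterwards uses fresh blocks from $H_0$ with the same $E_o$. It is within total variation $3/20$ of the $H_1$ stream.

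Condition on $E_o$, $\Pi_{j-1}$, and the run being alive at block $j$. Then $v$ has a law $\mu$ with density at most $2e^K$, and the part of the block in $E_o^\perp$ has law $\tilde P_\mu$. The part in $E_o$ is independent of it, and has the same law under both hypotheses. If $c_o/\epsilon$ is small, then $K+1\le\sqrt{d'}$, so Lemma~\ref{lem:null} applies in dimension $d'$. By the chain rule and convexity, the relative entropy of $(E_o,\Pi_N)$ between the hybrid stream and $H_0$ is at most
\[
CN\Big(\frac{b^2}{d^2}+\frac{bK^2}{d^2}\Big)\le C\Big(\epsilon+\frac{nK^2}{d^2}\Big)\le C\Big(\epsilon+\frac{c_o^2}{\epsilon^2}\Big).
\]
Choose $\epsilon$, and then $c_o$, so that this is at most $1/8$. By Pinsker's inequality, the advantage is at most $3/20+1/4<1/2$.

\subsection{Proof of Corollary~\ref{cor:index}}

Use the random string to append two independent Gaussian coordinates to each sample, with variances $1+2\theta/3$ and $1+\theta/3$. The $(p+1)$st eigenvector is then $e_{d+1}$ under $H_1$ and $e_{d+2}$ under $H_0$. In both cases its eigenvalue is at distance at least $\theta/4$ from the rest. A unit vector cannot have squared correlation above $1/2$ with both. An algorithm as in the statement would therefore solve the counting problem with advantage at least $3/5$, contradicting Theorem~\ref{thm:count}.

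\end{document}
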